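# Dual Space Preconditioning for Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Maddison, Paulin, Teh, and Doucet showed that a convex function $f$ can be minimized at a dimension-free linear rate when a reference function $k$ is smooth and strongly convex relative to $f^*$. We prove that the same two conditions suffice for sampling. For every Legendre $k$, and every $f$ with dual condition number $\kappa$, the density proportional to $e^{-f}$ can be sampled to total variation error $\varepsilon$ in $O(\kappa\log(\kappa d/\varepsilon))$ rounds of polynomially many gradient evaluations, starting from an approximate minimizer. No self-concordance, Lipschitz, or warm start assumption is made. With one more logarithmic factor in the rounds, the total number of evaluations is polylogarithmic in $1/\varepsilon$. The argument extends to the primal relative conditions, and it gives $O(\sqrt\kappa\log(\kappa d/\varepsilon))$ rounds in the Euclidean case. Such acceleration is impossible in general: when $k$ is the entropy, every randomized sampler with polynomially many evaluations needs $\Omega(\kappa/\log\kappa)$ rounds.

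## 1 Introduction

### 1.1 Setup and Method

Let $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be a Legendre convex function with a minimizer $x_\star$, and write $f_\star=f(x_\star)$. We study the generation of a random point whose law is within $\varepsilon$ in total variation of

$$\pi(dx)=Z^{-1}e^{-f(x)}dx,\qquad Z=\int e^{-f}. \tag{1}$$

Access to $f$ is by *rounds*. In one round, an algorithm submits a list of points and receives $\nabla f$ at all of them. Rounds count the passes over the data when $f$ is a sum over a data set, and the exchanges of messages when the data are distributed. For general convex $f$, both minimization and sampling require a number of rounds polynomial in $d$, even with lists of polynomial length [19, 26].

For minimization, this obstacle can be removed by supplying global information about $f$. Maddison et al. [18] supply a Legendre function $k$ such that, for some $0<\mu\le L$,

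$$\mu D_{f^*}(q,p)\le D_k(q,p)\le L D_{f^*}(q,p)\quad\text{for all }p,q\in\operatorname{int}(\operatorname{dom}f^*)\subseteq\operatorname{int}(\operatorname{dom}k). \tag{2}$$

Here $f^*$ is the convex conjugate and $D$ is the Bregman divergence. Subtracting an affine function, we assume throughout that $k(0)=0$ and $\nabla k(0)=0$. With $\kappa=L/\mu$, their iteration

$$x_{i+1}=x_i-\tfrac1L\nabla k(\nabla f(x_i)) \tag{3}$$

contracts $f(x_i)-f_\star$ by the factor $1-1/\kappa$, whatever $k$ and $d$ are.

Does (2) also control the cost of sampling? The usual approach would be to discretize a diffusion adapted to the reference function. The analyses of such schemes limit how fast its Hessian may vary, and (2) imposes no such limit. For example, $k^*$ may be arbitrarily close to the indicator of an arbitrary polytope.

We leave the diffusion Euclidean, and use $k$ to precondition the computation of its path. Fix $0<\eta\le\gamma$ and independent standard Gaussian vectors $\xi_0,\dots,\xi_N$. Consider the Langevin chain for the Moreau envelope of $f$ [12],

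$$y_{t+1}=y_t-\eta r_t+\sqrt{2\eta}\,\xi_t,\qquad\text{where } r_t=\nabla f(w_t)\text{ and } w_t+\gamma r_t=y_t. \tag{4}$$

This chain needs polynomially many implicit steps. Once the noise is fixed, however, (4) is a monotone system of equations for the whole path. We solve it by running one copy of (3) for each $t$. Instead of driving its gradient to $0$, copy $t$ drives it to the current estimate $q_t$ of $r_t$.

> **Langevin paths with dual space preconditioning.** Given $f,k$ satisfying (2), $y_0\in\mathbb R^d$, noise $\xi_0,\dots,\xi_N$, and anchors $a_0,\dots,a_N\in\operatorname{int}(\operatorname{dom}f)$. In each round, evaluate all $p_t=\nabla f(a_t)$ at once. Then set $\hat y_0=y_0$ and, for $t=0,\dots,N$,
> $$\begin{aligned} q_t&=\operatorname*{argmin}_q\left\{\tfrac1\mu D_k(q,p_t)+\tfrac\gamma2\|q\|^2+\langle q,a_t-\hat y_t\rangle\right\},\\ \hat y_{t+1}&=\hat y_t-\eta q_t+\sqrt{2\eta}\,\xi_t,\\ a_t&\leftarrow a_t-\tfrac1L\big(\nabla k(p_t)-\nabla k(q_t)\big).\end{aligned}\tag{5}$$
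> The same noise is used in every round.

We prove the following.

1. The anchors stay in $\operatorname{int}(\operatorname{dom}f)$, and the squared distance from $\hat y$ to $y$ decays at the rate $1-1/\kappa$. This rate does not depend on $d$, $N$, $\eta$, or $\gamma$ (Theorem 3.2).
2. Consequently, $\pi$ can be sampled in $\kappa$ rounds times a logarithm (Theorem 3.5). A Metropolis correction makes the total number of evaluations polylogarithmic in $1/\varepsilon$ (Theorem 3.6).
3. Analogous results hold under the primal relative conditions of [5, 17]. For quadratic $k$, the factor $\kappa$ improves to $\sqrt\kappa$ (Theorem 3.7).
4. For the entropy, $\Omega(\kappa/\log\kappa)$ rounds are necessary (Theorem 4.1).

Thus the worst-case number of rounds needed to sample under (2) is $\kappa$, up to logarithmic factors.

These results have two limitations. First, the lists are long. The total number of gradient evaluations is a polynomial that we have not optimized, and it does not improve on sequential samplers. Second, rounds measure access to $f$ only. Between rounds, (5) solves $N+1$ proximal problems for $k$ in sequence. These reduce to scalar equations when $k$ is separable or radial.

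Section 2 collects the convex analysis that we need. Section 3 proves the upper bounds, and Section 4 proves the lower bound.

### 1.2 Related literature

The primal relative conditions are due to Bauschke et al. [5] and Lu et al. [17]. Their counterpart in sampling is the mirror Langevin diffusion, which mixes at a dimension-free rate in continuous time [9]. Guarantees for its implementations assume more, typically self-concordance of the reference function and relative Lipschitz continuity of $f$, and they use polynomially many sequential evaluations [2, 24, 7]. The sampler of Gopi et al. [13] requires a reference function that is a log-Laplace transform. Livingstone et al. [16] studied the composition $\nabla k\circ\nabla f$ in Hamiltonian Monte Carlo. We know of no earlier sampling bound governed by (2) alone.

Iterating on whole trajectories goes back to Picard and to waveform relaxation [15]. It was brought to log-concave sampling by Shen and Lee [23], and the closest results to ours are those of Anari et al. [4] and Zhou and Sugiyama [25]. They need a Lipschitz gradient, and their round bounds are polylogarithmic in $d$ and at least linear in the Euclidean condition number. When $I\preceq\nabla^2f\preceq2I$, even the total number of evaluations can be made $d^{o(1)}$ [21]. Whether that is possible under (2) remains open.

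Several of our tools are known. The bounds of Lemma 2.1 are the anisotropic smoothness and strong convexity of Laude et al. [14]. Solving a lower model and moving a fraction $1/\kappa$ of the way is the idea of iterative refinement [1]. The inequalities behind Theorem 3.7 are standard for monotone problems [6, 8]. Our analysis of (4) follows Durmus et al. [11], and acceptance of whole paths appears in [20]. The lower bound reveals one hidden block per round, as in [19, 10].

## 2 Convex analysis

### 2.1 Legendre functions and their models

A closed proper convex function $h$ is *Legendre* if it is differentiable and strictly convex on the nonempty set $\operatorname{int}(\operatorname{dom}h)$, and $\|\nabla h\|\to\infty$ at the boundary of that set. We use the following facts [22, Section 26].

- The conjugate $h^*$ is Legendre, and $\nabla h^*$ is the inverse of $\nabla h$.
- $h$ has subgradients only in the interior of its domain.
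- Along a segment from the interior to the boundary, the directional derivative of $h$ tends to $+\infty$.

We write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Lemma 2.1.** Assume (2). Then $\operatorname{int}(\operatorname{dom}k)=\operatorname{int}(\operatorname{dom}f^*)$. For $a\in\operatorname{int}(\operatorname{dom}f)$, $p=\nabla f(a)$, and all $v$,

$$\sup_q\left\{\langle q,v\rangle-\tfrac1\mu D_k(q,p)\right\}\le f(a+v)-f(a)\le\sup_q\left\{\langle q,v\rangle-\tfrac1L D_k(q,p)\right\}. \tag{6}$$

*Proof.* If the interiors differ, then some boundary point $b$ of $\operatorname{dom}f^*$ lies in $\operatorname{int}(\operatorname{dom}k)$. For $q$ on the open segment from $p$ to $b$, symmetrizing (2) gives

$$\mu\langle\nabla f^*(q)-\nabla f^*(p),b-p\rangle\le\langle\nabla k(q)-\nabla k(p),b-p\rangle.$$

As $q\to b$, the left side diverges and the right side stays bounded, a contradiction.

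Since $f=f^{**}$, we have $f(a+v)-f(a)=\sup_q\{\langle q,v\rangle-D_{f^*}(q,p)\}$. All three suprema may be restricted to the common interior, where (2) applies. ∎

### 2.2 Log-concave densities and Moreau envelopes

**Lemma 2.2.** Let $U$ be convex with minimum value $0$, and let $\rho\propto e^{-U}$ be a probability density. Then $\rho(U\ge u)\le2^de^{-u/2}$ and $\int U^2d\rho\le16d^2$.

*Proof.* Place the minimizer at the origin. For $0<\theta<1$ we have $U((1-\theta)x)\le(1-\theta)U(x)$, so $\int e^{\theta U}d\rho\le(1-\theta)^{-d}$. Take $\theta=1/2$ for the first claim. For the second, take $\theta=1/(d+1)$ and use $(\theta U)^2/2\le e^{\theta U}-1$. ∎

**Definition 2.1.** For $R\ge1$, we call $f$ *$R$-rounded* if $f-f_\star\le2d$ on the unit ball and $\|x\|\le R\,(1+(f(x)-f_\star)/d)$ for all $x$.

By Lemma 2.2, such an $f$ has $\int\|x\|^2d\pi\le25R^2$.

The Moreau envelope is $f_\gamma(y)=\min_w\{f(w)+\|y-w\|^2/2\gamma\}$. It is convex, it is at most $f$, and its gradient is $1/\gamma$-Lipschitz. In (4), $w_t$ is the minimizer for $y=y_t$, and $r_t=\nabla f_\gamma(y_t)$. Write $Z_\gamma=\int e^{-f_\gamma}$ and $\pi_\gamma=e^{-f_\gamma}/Z_\gamma$.

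**Lemma 2.3.** Let $f$ be $R$-rounded, $0<\delta\le1/20$, and $\gamma=\delta^2/(2d^2\log(1/\delta))$. Then $Z_\gamma\le e^{5\delta}Z$. In particular, $\pi\le e^{5\delta}\pi_\gamma$ and $\|\pi-\pi_\gamma\|_{\rm TV}\le5\delta$.

*Proof.* Take $f_\star=0$ and put $s=\delta/d$. Given $y$, let $w$ attain $f_\gamma(y)$, and choose an integer $j\ge1$ with $(j-1)s\le\|y-w\|\le js$. The point $y/(1+js)$ is a convex combination of $w$ and the point $(y-w)/js$ of the unit ball. Hence $f(y/(1+js))\le f(w)+2djs$, and

$$e^{-f_\gamma(y)}\le e^{2j\delta}\,\delta^{(j-1)^2}e^{-f(y/(1+js))}.$$

Bound the right side by its sum over $j$, and integrate. This gives

$$\frac{Z_\gamma}Z\le\sum_{j\ge1}e^{3j\delta}\delta^{j-1}=\frac{e^{3\delta}}{1-\delta e^{3\delta}}\le e^{5\delta}.\qquad∎$$

We also use the evolution variational inequality [3, Section 11.2]. Let $U$ be convex with Lipschitz gradient, possibly $U=0$, and put $\mathcal F_U(\nu)=\int U\,d\nu+\int\nu\log\nu$. Let $\nu_T$ be the law at time $T$ of $dX=-\nabla U(X)dt+\sqrt2\,dB$. If $\nu_0$ and $\sigma$ have finite second moments, then

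$$2T\big(\mathcal F_U(\nu_T)-\mathcal F_U(\sigma)\big)\le W^2(\nu_0,\sigma)-W^2(\nu_T,\sigma), \tag{7}$$

where $W$ is the quadratic Wasserstein distance.

## 3 Analysis of the dual preconditioned sampler

### 3.1 Linear convergence of the path

The first lemma describes a step aimed at an arbitrary target gradient $q$. The penalty for aiming at the wrong target is an inner product, and these inner products will telescope along the path.

**Lemma 3.1 (Descent lemma with a moving target).** Assume (2). Let $a,w\in\operatorname{int}(\operatorname{dom}f)$ and $q\in\operatorname{int}(\operatorname{dom}k)$, and define

$$z=a+\tfrac1\mu\big(\nabla k(q)-\nabla k(\nabla f(a))\big),\qquad a^+=a+\tfrac1\kappa(z-a).$$

Then $a^+\in\operatorname{int}(\operatorname{dom}f)$. With $V=\kappa D_f(a,w)$ and $V^+=\kappa D_f(a^+,w)$,

$$V^+\le(1-1/\kappa)V+\langle q-\nabla f(w),z-w\rangle. \tag{8}$$

*Proof.* Define $m(a+v)$ to be $f(a)$ plus the left side of (6). Then $m$ is Legendre, $z\in\operatorname{int}(\operatorname{dom}m)$, and $\nabla m(z)=q$. The two inequalities of (6) say that, for all $x$,

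$$m(x)\le f(x),\qquad \kappa f\big(a+\tfrac1\kappa(x-a)\big)\le(\kappa-1)f(a)+m(x).$$

The second shows that $f$ is finite near $a^+$. Evaluate it at $x=z$ and subtract the tangent plane of $f$ at $w$ to obtain

$$V^+\le(1-1/\kappa)V+m(z)-f(w)-\langle\nabla f(w),z-w\rangle.$$

Finally, $m(z)\le m(w)+\langle q,z-w\rangle\le f(w)+\langle q,z-w\rangle$. ∎

A superscript $i$ will denote a quantity computed in round $i$ of (5), and $a_t^0$ an initial anchor.

**Theorem 3.2.** Assume (2) and $0<\eta\le\gamma$. For any noise vectors, all anchors lie in $\operatorname{int}(\operatorname{dom}f)$. With $\mathcal V_i=\kappa(1-1/\kappa)^i\sum_{t=0}^ND_f(a_t^0,w_t)$, we have for all $i\ge1$

$$\max_{t\le N}\|\hat y_t^i-y_t\|^2\le2\eta\,\mathcal V_i,\qquad\sum_{t=0}^N\|q_t^i-r_t\|^2\le\frac2\gamma\,\mathcal V_i. \tag{9}$$

If the initial anchors are fixed, then $q_t^i$ depends on the noise only through $\xi_0,\dots,\xi_{t-1}$.

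*Proof.* Consider round $i$. The stationarity condition for $q_t$ says that the point $z_t$ of Lemma 3.1 satisfies $z_t+\gamma q_t=\hat y_t$. The new anchor is the point $a^+$ of that lemma, so it is in the interior.

Let $e_t=\hat y_t-y_t$. The noise cancels, so $e_0=0$ and $e_{t+1}=e_t-\eta(q_t-r_t)$. Also $z_t-w_t=e_t-\gamma(q_t-r_t)$. Therefore

$$\langle q_t-r_t,z_t-w_t\rangle=\frac{\|e_t\|^2-\|e_{t+1}\|^2}{2\eta}-\Big(\gamma-\frac\eta2\Big)\|q_t-r_t\|^2.$$

Put $V_t^i=\kappa D_f(a_t^i,w_t)$. Summing (8) over $t<s$, for any $s\le N+1$, gives

$$\sum_{t<s}V_t^i+\frac{\|e_s\|^2}{2\eta}+\frac\gamma2\sum_{t<s}\|q_t-r_t\|^2\le\Big(1-\frac1\kappa\Big)\sum_{t<s}V_t^{i-1}.$$

All terms are nonnegative, so (9) follows by induction on $i$. The last claim follows from (5) by induction on $i$ and $t$. ∎

### 3.2 From paths to samples

By (6), the function $k$ determines the shape of $\pi$ up to a factor $\kappa$. The iteration (3) finds its location.

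**Lemma 3.3.** Assume (2), let $x_0\in\operatorname{int}(\operatorname{dom}f)$, and put $\Delta=f(x_0)-f_\star$. With $O(\kappa\log(2+\kappa\Delta))$ gradient evaluations, one can find affine coordinates in which $f$ is $8\kappa d$-rounded. In these coordinates (2) still holds, after a linear change of variables in $k$.

*Proof.* Lemma 3.1 with $q=0$ and $w=x_\star$ shows that (3) contracts $f-f_\star$ by the factor $1-1/\kappa$. By (2), the computable number $D_k(0,\nabla f(x_0))/\mu$ lies in $[\Delta,\kappa\Delta]$. So within the stated budget we reach an $x_j$ known to satisfy $f(x_j)\le f_\star+d$.

Let $\varphi=(k/L)^*$, and note that $D_k(q,p)=k(q)-\langle\nabla k(p),q\rangle+D_k(0,p)$. Applying (6) at $x_j$ and at $x_\star$ gives

$$f(x_{j+1}+v)\le f_\star+d+\varphi(v),\qquad f(x_\star+v)\ge f_\star+\kappa\varphi(v/\kappa). \tag{10}$$

Both $k$ and $\varphi$ are finite near $0$, so $K=\{\varphi\le d\}$ is a convex body containing $0$. By John's theorem, there are linear coordinates in which $b+B\subseteq K\subseteq b+dB$ for some $b$, where $B$ is the unit ball. These coordinates depend on $k/L$ only.

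Take $o=x_{j+1}+b$ as the new origin. By (10), $f\le f_\star+2d$ on $o+B$. Given $x$, put $s=\kappa+(f(x)-f_\star)/d$. By (10) and convexity, $x-x_\star\in sK$, so

$$\|x-x_\star\|\le2\kappa d+2(f(x)-f_\star).$$

Applying this to both $x$ and $o$ proves that $f$ is $8\kappa d$-rounded.

Finally, replacing $f(x)$ by $f(o+Ax)$ and $k(p)$ by $k(A^{-T}p)$ preserves (2). ∎

For the rest of this section we take $f_\star=0$, and we initialize all anchors at the origin.

**Lemma 3.4.** If $f$ is $R$-rounded, then the chain (4) satisfies

$$\mathbb E\sum_{t=0}^N\Big(f(w_t)+D_f(0,w_t)+\frac\gamma2\|r_t\|^2\Big)\le\mathcal E:=3d(N+1)+\frac{\|y_0\|^2}{2\eta}.$$

In particular, $\mathbb E\,\mathcal V_i\le\kappa\mathcal Ee^{-i/\kappa}$.

*Proof.* The summand equals $f(0)+\langle r_t,y_t\rangle-\frac\gamma2\|r_t\|^2$. This is at most $2d+(\|y_t\|^2-\|y_t-\eta r_t\|^2)/2\eta$. Since $\mathbb E\|y_{t+1}\|^2=\mathbb E\|y_t-\eta r_t\|^2+2\eta d$, the sum telescopes. ∎

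We can now state the main result. For $0<\varepsilon<1$, let $\ell=\log(2\kappa d(1+\Delta)/\varepsilon)$.

**Theorem 3.5.** There is an algorithm that takes any Legendre $k$, constants $\mu,L,\varepsilon$, and a point $x_0$, and has the following property. For every Legendre $f$ that has a minimizer, satisfies (2), and has $x_0\in\operatorname{int}(\operatorname{dom}f)$, the law of its output is within $\varepsilon$ of $\pi$ in total variation. It uses $O(\kappa\ell)$ rounds. Each round consists of $O(\kappa^2d^4\varepsilon^{-6}\log(2/\varepsilon))$ gradient evaluations in $\operatorname{int}(\operatorname{dom}f)$.

**Remark 1.** The implied constants are universal. In particular, the bounds involve no property of $k$.

*Proof of Theorem 3.5.* Apply Lemma 3.3 and let $R=8\kappa d$. Set $\delta=\varepsilon^2/20$, take $\gamma$ from Lemma 2.3, and put

$$\eta=\gamma,\qquad y_0=0,\qquad N=\lceil18R^2/\eta\delta\rceil,\qquad n=\lceil\kappa\log(\kappa\mathcal E/\delta)\rceil.$$

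Run $n$ rounds of (5), and output $\hat y^n_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,N\}$.

We first analyze the exact chain, which now reads $y_{t+1}=w_t+\sqrt{2\eta}\,\xi_t$. Let $\nu_t$ and $\sigma_t$ be the laws of $y_t$ and $w_t$. Strong convexity of the problem defining $f_\gamma$ gives, for all $x$,

$$2\eta\big(f_\gamma(y_t)-f(x)\big)\le\|y_t-x\|^2-\|w_t-x\|^2.$$

Integrate this against an optimal coupling of $\nu_t$ and $\pi$. Then add (7) with $U=0$ and $T=\eta$, started from $\sigma_{t-1}$ and tested against $\pi$. The result is

$$2\eta\big(\operatorname{KL}(\nu_t\,\|\,\pi_\gamma)-\log(Z_\gamma/Z)\big)\le W^2(\sigma_{t-1},\pi)-W^2(\sigma_t,\pi).$$

Since $\|w_0\|^2\le2\gamma f(0)\le1$, we have $W(\sigma_0,\pi)\le6R$. Average over $t$, and use Lemma 2.3 and the convexity of KL. The law $\bar\nu$ of $y_\tau$ then has $\operatorname{KL}(\bar\nu\,\|\,\pi_\gamma)\le6\delta$. Pinsker's inequality gives $\|\bar\nu-\pi\|_{\rm TV}\le\sqrt{3\delta}+5\delta$.

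Next, condition on $\xi_0,\dots,\xi_{t-2}$. By Theorem 3.2, $\hat y_t^n$ and $y_t$ are then Gaussian with covariance $2\eta I$, and their means differ by $\hat y_t^n-y_t$. By Pinsker's inequality, (9), and Lemma 3.4, the total variation distance between their laws is at most

$$\big(\mathbb E\|\hat y_t^n-y_t\|^2/8\eta\big)^{1/2}\le\sqrt\delta/2.$$

The total error is at most $\sqrt{3\delta}+5\delta+\sqrt\delta/2\le\varepsilon$. ∎

### 3.3 High accuracy

The transitions of (4) have explicit densities, and (9) determines them to any precision. This allows a Metropolis correction of whole paths.

**Theorem 3.6.** In the setting of Theorem 3.5, suppose that values of $f$, possibly $+\infty$, can also be requested. Then error $\varepsilon$ is achieved in $O(\kappa\ell\log(2/\varepsilon))$ rounds. The number of evaluations per round is polynomial in $\kappa$, $d$, and $\log(2/\varepsilon)$.

*Proof.* Make $f$ $R$-rounded as before. Below, $C$ is a universal constant that may change between occurrences, and "polynomial" refers to $d$, $R$, and $\log(2/\varepsilon)$. Take $\gamma$ from Lemma 2.3 with $\delta=1/600$, and put $U=f_\gamma$ and $\omega=d\pi/d\pi_\gamma\le1.01$. We have $\|\nabla U\|^2\le2U/\gamma$ and $\|y\|\le2R(1+U(y)/d)$.

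The chain will start from the uniform law on the unit ball $B$. Since $Z\le\int e^{d-d\|x\|/R}dx\le(eR)^d\operatorname{vol}(B)$, this law is at most $\beta\pi$ with $\beta=(e^3R)^d$. Set

$$J=\lceil\log_2(4/\varepsilon)\rceil,\qquad\zeta=\varepsilon/(4000J\beta),\qquad\Lambda=\log(1/\zeta)\ge d.$$

*Step 1: the ideal kernel.* From $y_0$, run $N$ steps of (4), and move to $y_N$ with probability $\min(1,e^A)$, where

$$A=f(y_0)-f(y_N)+\frac12\sum_{t<N}\langle r_t+r_{t+1},y_{t+1}-y_t\rangle+\frac\eta4\big(\|r_0\|^2-\|r_N\|^2\big). \tag{11}$$

Otherwise stay at $y_0$. Here $e^A$ is the density of the reversed path divided by that of the path, both started from $\pi$. So this kernel $\mathsf K$ is reversible for $\pi$.

Let $P_T$ be the transition kernel of $dX=-\nabla U(X)dt+\sqrt2\,dB$. By (7), Lemma 2.2, and Pinsker's inequality, we can fix $T=CR^2\Lambda^2$ so that

$$\|P_T(x,\cdot)-\pi_\gamma\|_{\rm TV}\le0.01\quad\text{whenever }\|x\|\le5R\Lambda. \tag{12}$$

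By Lemma 2.2, the excluded $x$ have $\pi$-measure at most $\zeta$. We will take $\eta=T/N$.

*Step 2: comparison with the diffusion.* Let $\mathbb P$ be the law of $X$ on $[0,T]$ with $X_0\sim\pi_\gamma$. Let $\mathbb Q$ be the law obtained by freezing the drift at the last grid time $t_-=\eta\lfloor t/\eta\rfloor$. On the grid, $\mathbb Q$ is the chain (4). Both drifts grow at most linearly, so Girsanov's theorem gives

$$\frac{d\mathbb Q}{d\mathbb P}=e^{M_T-\langle M\rangle_T/2},\qquad M_T=\frac1{\sqrt2}\int_0^T\langle\nabla U(X_t)-\nabla U(X_{t_-}),dB_t\rangle.$$

For $\eta\le\gamma$, Gronwall's inequality yields

$$\|X_t-X_{t_-}\|^2\le C\eta\,U(X_{t_-})+C\sup_{t_-\le s\le t}\|B_s-B_{t_-}\|^2.$$

Apply Lemma 2.2, the Gaussian maximal inequality, and a union bound over the grid. Outside an event of $\mathbb P$-probability $\zeta$,

$$\langle M\rangle_T\le v:=CT^2\gamma^{-2}(\Lambda+\log N)/N.$$

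Choose a polynomial $N$ for which $\eta\le\gamma$ and $v\le10^{-4}/\Lambda$. The exponential martingale inequality gives

$$\mathbb P\big(M_T\le-0.05,\ \langle M\rangle_T\le v\big)\le e^{-1/(800v)}\le\zeta.$$

Hence $\mathbb Q\ge0.9(\mathbb P-\mathbb B)$ for a positive measure $\mathbb B$ of mass at most $2\zeta$.

*Step 3: mixing of the ideal kernel.* Restrict these measures to the grid, and let a prime denote time reversal. The stationary diffusion is reversible, so $\mathbb P'=\mathbb P$. When $y_0\sim\pi$, the accepted paths have measure

$$\min\{\omega(y_0)\mathbb Q,\ \omega(y_N)\mathbb Q'\}\ge\frac{0.9}{1.01}\,\omega(y_0)\omega(y_N)\,(\mathbb P-\mathbb B-\mathbb B').$$

Write the law of the endpoints under $\mathbb B+\mathbb B'$ as $\pi_\gamma(dx)\mathsf B(x,dy)$. Call $x$ *good* if $\|x\|\le5R\Lambda$ and $\mathsf B(x,\mathbb R^d)\le0.01$. By Markov's inequality, the other points have $\pi$-measure at most $405\zeta$.

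For $\pi$-almost every good $x$, the last display and (12) give $\mathsf K(x,S)\ge0.89\,\pi(S)-0.02$ for all measurable $S$. Thus $\|\mathsf K(x,\cdot)-\pi\|_{\rm TV}\le1/4$.

Couple our chain with a stationary copy. Both laws stay below $\beta\pi$. Whenever both states are good, the copies can be made to meet in one step with probability at least $1/2$. After $J$ steps, the distance to $\pi$ is at most $2^{-J}+810J\beta\zeta\le\varepsilon/2$.

*Step 4: implementation.* From a good point, run $n$ rounds of (5), and use $(\hat y_t,q_t)$ in place of $(y_t,r_t)$ in (11). Let

$$\chi^2=\mathbb E\sum_t\|q_t-\nabla U(\hat y_t)\|^2.$$

By (9), Lemma 3.4, and the Lipschitz bound on $\nabla U$, the quantity $\chi^2$ is at most $\kappa e^{-n/\kappa}$ times a polynomial.

By Theorem 3.2, $q_t$ is a function of $\xi_0,\dots,\xi_{t-1}$, and hence of $\hat y_0,\dots,\hat y_t$. The chain rule therefore bounds the KL divergence of the law of $(\hat y_t)_{t\le N}$ from that of $(y_t)_{t\le N}$ by $\eta\chi^2/4$.

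It remains to compare acceptance probabilities. By (9) and Lemma 3.4, $\mathbb E\sum_t\|q_t\|^2$ is at most a polynomial once $\kappa e^{-n/\kappa}\le1$. The map $A\mapsto\min(1,e^A)$ is 1-Lipschitz. So, by Cauchy–Schwarz, using $q_t$ instead of $\nabla U(\hat y_t)$ changes the acceptance probability by at most $\chi$ times a polynomial, in expectation.

Thus $n=O(\kappa\log(2\kappa dR/\varepsilon))$ rounds implement $\mathsf K$ from good points with error at most $\varepsilon/4J$. The ideal chain visits a point that is not good with probability at most $\varepsilon/4$. The total error is at most $\varepsilon$. ∎

### 3.4 The primal and accelerated schemes

After rounding, the proofs above use the preconditioner in only two ways. Each copy offers a closed convex model $m$ and updates its state from a pair $q\in\partial m(z)$, so that (8) holds for a nonnegative potential $V$. The expected sum of the initial potentials is bounded through Lemma 3.4. Other methods have the same two properties.

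**Theorem 3.7.**

1. Let $f$ be Legendre and $R$-rounded. Let $h$ be a known Legendre function with $\operatorname{int}(\operatorname{dom}h)=\operatorname{int}(\operatorname{dom}f)$ and $\mu D_h\le D_f\le LD_h$ on that set. Then the round bounds of Theorems 3.5 and 3.6 hold with $\ell=\log(2\kappa dR/\varepsilon)$. The numbers of evaluations per round are polynomial in $d$, $R$, and respectively $1/\varepsilon$ or $\log(2/\varepsilon)$.
2. If $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then Theorems 3.5 and 3.6 hold with $\sqrt\kappa\,\ell$ in place of $\kappa\ell$.

*Proof.* (1) In state $a$, use the model with $q=\nabla f(a)+L(\nabla h(z)-\nabla h(a))$, and set $a^+=z$. Two applications of the three-point identity give

$$\begin{aligned}\langle q-\nabla f(w),z-w\rangle={}&D_f(z,w)+D_f(w,a)-D_f(z,a)\\&+L\big(D_h(z,a)+D_h(w,z)-D_h(w,a)\big)\\ \ge{}&LD_h(w,z)-(L-\mu)D_h(w,a).\end{aligned}$$

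This is (8) with $V=LD_h(w,a)$. Since $\|\nabla f(0)\|\le2d$, the initial potentials satisfy $V_t\le\kappa(f(w_t)+2d\|w_t\|)$. By Definition 2.1 and Lemma 3.4, their expected sum is at most $4\kappa R\mathcal E$.

(2) Here (2) holds with $k=\|\cdot\|^2/2$, so we may assume $\kappa\ge4$. Let $\theta=\kappa^{-1/2}$ and $u=f-\frac\mu2\|\cdot\|^2$. In state $(a,b)$, evaluate the gradient at $c=(1-\theta)a+\theta b$, and set

$$q=\nabla u(c)+\mu z+L\theta(z-b),\qquad a^+=(1-\theta)a+\theta z,\qquad b^+=z.$$

Smoothness and convexity of $D_u(\cdot,w)$ give

$$D_u(a^+,w)\le(1-\theta)D_u(a,w)+\theta\langle\nabla u(c)-\nabla u(w),z-w\rangle+\tfrac{L\theta^2}2\|z-b\|^2.$$

Define $V=\theta^{-1}D_u(a,w)+\frac{L\theta}2(1+2\theta)\|b-w\|^2$. Expand $\langle z-b,z-w\rangle$ into squared norms, and use $\mu=L\theta^2$ and $(1-\theta)(1+2\theta)\ge1$. This yields (8) with $\theta$ in place of $1/\kappa$. For $a=b=0$, we have $V\le(\sqrt\kappa+2)D_f(0,w)$.

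The same method with $q=0$ and $w=x_\star$ performs the initial minimization of Lemma 3.3 at the rate $1-\theta$. The linear change of coordinates in that lemma is now a scaling, so it preserves the hypotheses. ∎

## 4 An entropy example

### 4.1 The class of functions

We now show that the acceleration in Theorem 3.7 does not extend to general $k$. Let

$$k(p)=\sum_{i=1}^d\big((1+p_i)\log(1+p_i)-p_i\big). \tag{13}$$

Since $\nabla^2f^*(\nabla f)=(\nabla^2f)^{-1}$, a $C^2$ function $f$ on $\mathbb R^d$ with all $\partial_if>-1$ satisfies (2) with $\mu=1$ and $L=\kappa$ whenever

$$\operatorname{diag}(1+\nabla f)\preceq\nabla^2f\preceq\kappa\operatorname{diag}(1+\nabla f). \tag{14}$$

**Theorem 4.1.** For all sufficiently large $n$, there are $d=O(n^6)$ and $\kappa=O(n\log n)$ with the following property. Consider any randomized algorithm that uses fewer than $n$ rounds and at most $e^{n^2/4}$ evaluations of $(f,\nabla f)$. There is an $f$ satisfying (2) for (13), with $f(0)-f_\star\le63d$, for which the law of the output is at total variation distance at least $1/2$ from $\pi$.

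**Remark 2.** On this class, $\Omega(\kappa/\log\kappa)$ rounds are therefore necessary, and $O(\kappa\log\kappa)$ suffice by Theorem 3.5.

To define the class, put

$$m=2n,\quad\tau=10/n,\quad c_j=e^{-3\tau j},\quad d=\lceil(mn/\tau c_m)^2\rceil,\quad\alpha=\lceil\log_2d\rceil+3.$$

Note that $c_m=e^{-60}$. Give each coordinate $i$ a label $l_i\in\{1,\dots,m\}$, and let $B_j=\{i:l_i=j\}$. Define

$$s_0(x)=\frac{mn}{\tau d}\Big(\sum_ie^{2x_i}\Big)^{1/2},\qquad s_j(x)=c_j\frac md\sum_{i\in B_j}e^{x_i}\quad(1\le j\le m).$$

Let $\psi(u)=((u-1+\tau)_+/\tau)^\alpha$, and let $S=S(x)$ be the unique solution of $\sum_{j=0}^m\psi(s_j/S)=1$. By the implicit function theorem, $S$ is $C^2$. It is a smoothed maximum:

$$\max_js_j\le S\le\frac{\max_js_j}{1-\tau}. \tag{15}$$

Any term with $s_j<(1-\tau)\max_{j'}s_{j'}$ at $x$ can be deleted without changing $S$ near $x$. Finally, set

$$F(x)=S(x)+\frac{c_m}d\sum_ie^{x_i},\qquad f(x)=dF(x)-\sum_ix_i.$$

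Since $f(x)\ge\sum_i(c_me^{x_i}-x_i)$, the function $f$ has a minimizer, and $f_\star\ge-59d$.

### 4.2 Verification of the dual conditions

**Lemma 4.2.** For every labeling, (14) holds with $\kappa=2+12\alpha/\tau$.

*Proof.* Let primes on $F$, $S$, and $s_j$ denote derivatives in a fixed direction $v$. Put $G=\sum_i(\partial_iF)v_i^2$ and $G_j=\sum_i(\partial_is_j)v_i^2$. We must show that $G\le F''\le\kappa G$.

The partial derivatives of $s_j$ are nonnegative and sum to $s_j$, so $(s_j')^2\le s_jG_j$. Also $s_j''=G_j$ for $j\ge1$, and $s_0''=2G_0-(s_0')^2/s_0$. Hence $G_j\le s_j''\le2G_j$ for all $j$.

Let $u_j=s_j/S\le1$, $H=\sum_j\psi'(u_j)u_j$, and $\lambda_j=\psi'(u_j)/H$. Implicit differentiation gives

$$S'=\sum_j\lambda_js_j',\qquad S''=\sum_j\lambda_js_j''+E,\qquad E=\frac1{SH}\sum_j\psi''(u_j)(s_j'-u_jS')^2\ge0.$$

Consequently $G=\sum_j\lambda_jG_j+\frac{c_m}d\sum_ie^{x_i}v_i^2$, and $G\le F''\le2G+E$.

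To bound $E$, note that $u\psi'(u)\ge\frac\alpha\tau\psi(u)$ on $[0,1]$, so $H\ge\alpha/\tau$. Treating $u_j\ge1-\tau/2$ and $u_j<1-\tau/2$ separately, we find

$$\frac{\psi''(u_j)}H\le\frac\alpha\tau\big(2\lambda_j+2^{2-\alpha}\big)\le\frac\alpha\tau\Big(2\lambda_j+\frac1{2d}\Big).$$

We have $(s_j')^2\le SG_j$. Since $\sum_j\lambda_ju_j=1$, Cauchy–Schwarz gives $(S')^2\le SG$. Moreover,

$$\sum_jG_j\le\frac{2mn}{\tau d}\sum_ie^{x_i}v_i^2\le2\sqrt d\,G.$$

Combining these bounds,

$$E\le\frac{2\alpha}\tau\sum_{j=0}^m\Big(2\lambda_j+\frac1{2d}\Big)(G_j+u_jG)\le\frac{12\alpha}\tau G.\qquad∎$$

### 4.3 Lack of a faster sampler

*Proof of Theorem 4.1.* Draw the labels independently and uniformly. By Hoeffding's inequality, with probability $1-o(1)$,

$$|B_j|\le2d/m\ \text{ for all }j,\qquad\frac1d\sum_i(l_i-n)_+\ge\frac n5. \tag{16}$$

Assume (16), and let $\bar x_i=-\log c_{l_i}$. At both $0$ and $\bar x$, all $s_j\le2$, so $F\le4$ by (15). Hence $f(0)-f_\star\le63d$, and

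$$f_\star\le f(\bar x)\le4d+\sum_i\log c_{l_i}. \tag{17}$$

Let $f^{(t)}$ be $f$ with the terms $s_{t+1},\dots,s_m$ deleted. Run the algorithm with the answers in round $t$ taken from $f^{(t)}$, and regard its output as a query of round $n$. The queries of round $t$ then depend only on $B_1,\dots,B_{t-1}$ and the algorithm's randomness. Given these, the remaining labels are independent and uniform on $\{t,\dots,m\}$.

For such a query $x$ and any $j>t$, Hoeffding's inequality shows that

$$\frac{s_j(x)}{c_j}\le\frac{s_t(x)}{c_t}+\tau s_0(x) \tag{18}$$

fails with probability at most $e^{-n^2/2}$. So, with probability $1-o(1)$, (18) holds for all queries and all such $j$. In that event,

$$s_j\le e^{-3\tau}(1+\tau)\max(s_0,s_t)<(1-\tau)\max(s_0,s_t).$$

Thus $f=f^{(t)}$ near each query of round $t$, and the modified run coincides with the run on $f$.

Now let $x$ be the output. By Jensen's inequality, (15), and (18) with $t=n$,

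$$\frac1d\sum_i\big(x_i+\log c_{\min(l_i,n)}\big)\le\log\Big(\frac1m\sum_{j=1}^m\frac{c_{\min(j,n)}}{c_j}s_j(x)\Big)\le\log(2F(x))\le F(x).$$

Hence $f(x)\ge\sum_i\log c_{\min(l_i,n)}$. Together with (16) and (17), this gives

$$f(x)-f_\star\ge3\tau\sum_i(l_i-n)_+-4d\ge2d.$$

By averaging, there is a labeling satisfying (16) for which the output has $f(x)-f_\star\ge2d$ with probability $1-o(1)$. By Lemma 2.2, that set has $\pi$-measure at most $(2/e)^d$. ∎
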